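# A Constant Integrality Gap per Day in Personalized Crew Rostering with Local Rules and Boundedly Many Pairing Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance between the column generation bound of a crew rostering problem and its integer optimum is studied. Each employee may have a different calendar and different rules. We assume that the rules distinguish boundedly many types of pairings per day and bound the number of consecutive working days. We also assume that, apart from $K$ resource constraints per employee, each rule involves a bounded window of days. Within a type, starting times and rest requirements are arbitrary. For fixed $K$, we prove that the gap is at most a constant per day, whatever the number of employees and the length of the horizon. This order is optimal. If $K=0$ and the linear program covers all the pairings, a constant number of extra employees suffices to cover them with integer rosters. The proof splices the rosters of a fractional solution by means of the Hobby–Rice theorem. For $K=0$, a polynomial algorithm attains both bounds up to a logarithmic factor.

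*Subject classifications:* transportation, scheduling, personnel: crew rostering; programming, integer: integrality gap, rounding.

## 1. Introduction

In crew rostering, a given set of pairings has to be distributed among $n$ employees over $m$ days. The schedules are *personalized*: leave, training, qualifications, and past work differ from one employee to another, so that no two employees need have the same feasible rosters. We ask how far the linear programming bound of such a problem can be from its integer optimum.

Cappanera and Gallo (2004) model the airline crew rostering problem (ACR) as a multicommodity flow with one commodity per employee. They give inequalities that bring the polyhedron of each commodity closer to its integer hull. On almost all their instances the gap is zero, and they remark that such a finding may reflect either a good model or easy data. Here we study the relaxation at which their inequalities aim, in which each commodity is restricted to its integer hull. It is the relaxation of the set-partitioning models of Ryan (1992) and Gamache et al. (1999). Relaxations of rostering problems have been compared with one another (Breugem et al. 2018), but little is known about their distance from the optimum.

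Three kinds of guarantees are available. First, independent rounding retains a fraction $1-1/e$ of the bound (Fleischer et al. 2011). Second, if there are only $O(1)$ different pairings per day, each possibly in many copies, a basic solution leaves $O(m)$ employees fractional. This is the Shapley–Folkman argument (Starr 1969, Aubin and Ekeland 1976), the usual explanation of small gaps in large scheduling problems (Bertsekas et al. 1983). It gives a gap of $O(m)$ per day, which discrepancy methods (Spencer 1985, Lovász et al. 1986) reduce to $O(\sqrt m)$. Both bounds grow with the horizon, and neither helps when all the pairings have different clock times. Third, for identical workers who need a single break, Ghildiyal and Muralidhara (2026) round a linear program with one worker more than the optimum.

We show that neither the horizon nor the number of different employees matters. Suppose that the rules see a pairing only through its *type*, that boundedly many types start on each day, and that the number of consecutive working days is bounded. Suppose also that each rule concerns a bounded window of days, except for $K$ resource constraints per employee. Then the gap is $O(K+1)$ per day. When $K$ is fixed and the bound is proportional to $nm$, the relative gap is thus $O(1/n)$, uniformly in $m$. If $K=0$, any schedule that can be covered fractionally can be covered with $O(1)$ extra employees. To our knowledge, no bounds independent of both $n$ and $m$ were known for personalized rosters.

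The idea is to let an employee follow one roster of the fractional solution up to some day, and another roster afterwards. Such a splice loses a few days of work, so the number of splices must be bounded *on every day*. We obtain them from the theorem of Hobby and Rice (1965), which underlies necklace splitting (Alon and West 1986). That theorem limits the total number of cuts but says nothing about their positions. We make each covering constraint use up one cut on its own day, so that no cuts are left to accumulate anywhere. Related counting appears in the discrete necklace problem (see Pálvölgyi 2009). The repeated halving that we then apply is due to Lovász et al. (1986).

The model is stated in §2. In §3 we prove a general splicing theorem, and in §4 we add the clock times and derive the main result, Theorem 2. A polynomial rounding procedure is given in §5, lower bounds in §6, and conclusions in §7.

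## 2. The Model

The days are $1,\dots,m$ and the employees are $1,\dots,n$. Every activity to be assigned is called a *pairing*, and an activity that requires several employees is listed several times. Each pairing $e$ covers $l_e\le p$ consecutive days and has the following attributes:

- $\gamma_e\in[0,l_e]$, its value;
- $s_e$, its starting time on its first day;
- $\rho_e$, the earliest time at which its holder may start work on the day after its last day.

The choices $\gamma_e=1$ and $\gamma_e=l_e$ give the two objectives of ACR. Two pairings $e,e'$ *conflict* if they share a day, or if $e'$ starts on the day after $e$ ends and $s_{e'}<\rho_e$. A physiologic rest duty is counted as the last day of the pairing that causes it. A day without a pairing or a preassigned activity is a rest day.

The pairings are partitioned into *types*. Pairings of one type cover the same days, and at most $\tau$ types start on any day. The type of $e$ is denoted by $\theta(e)$. Values and clock times may vary arbitrarily within a type.

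Employee $h$ is subject to two kinds of constraints.

**Local Rules.** An arbitrary family of nonempty *forbidden sets* of types is given for $h$. The first days of the types in one forbidden set lie within $w$ consecutive days, where $w\ge p+1$. A set of pairings obeys the local rules if its set of types contains no forbidden set. We assume that a conflict-free set obeying these rules never covers $p+1$ consecutive days.

**Resource Constraints.** The set $R$ of pairings assigned to $h$ must satisfy

$$\sum_{e\in R} r^h_{\theta(e)k}\le r^h_k,\qquad k=1,\dots,K, \tag{1}$$

where all the data are nonnegative reals. These constraints may involve the whole horizon.

DEFINITION 1. A *roster* for $h$ is a conflict-free set of pairings that obeys the local rules and the resource constraints of $h$.

The constraints of ACR have this form.

- A missing qualification, a forbidden assignment, or a clash with a preassigned activity is a forbidden set with one element. A forbidden succession has two elements.
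- If a maximal stretch of working days starts on day $t$ and is too long, this is already caused by the preassigned work and the pairings starting on days $t,\dots,t+p$. The working days rule is therefore local.
- A weekly limit involves pairings whose first days lie within $p+6$ days.
- The monthly limits on flight time, service time, and rest days give $K=3$. On a horizon of many months they may instead be treated as local rules, with $w=p+30$ and $K=0$.

The restriction we impose on ACR is that all these data are determined by the types. This includes resource consumption and compatibility with preassigned activities.

Let $z_{\rm IP}$ be the maximum total value of pairwise disjoint rosters, one for each employee. Let $Q^h$ be the convex hull of the incidence vectors of the rosters for $h$. The relaxation is

$$\text{(LP)}\qquad z_{\rm LP}=\max\Big\{\sum_h\sum_e\gamma_e x^h_e:\ \sum_h x^h_e\le 1\ \ \forall e,\quad x^h\in Q^h\ \ \forall h\Big\}.$$

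We read a feasible solution as a collection of random rosters $R^h$ with $\Pr(e\in R^h)=x^h_e$. We say that (LP) *covers all the pairings* if it has a feasible solution with $\sum_h x^h_e=1$ for every $e$.

An *extra employee* is one who has no resource constraints and may perform any single pairing. His or her local rules are otherwise arbitrary.

## 3. Splicing the Rosters

We use the following result of Hobby and Rice (1965).

HOBBY–RICE THEOREM. *Given $D$ integrable real functions $F_1,\dots,F_D$ on a bounded interval, there is a piecewise constant function $\sigma$ with values $\pm1$ and at most $D$ sign changes such that $\int\sigma F_j=0$ for all $j$.*

The points where $\sigma$ changes sign are called *cuts*. The next lemma controls their positions.

LEMMA 1. *Let $a_{itj}$ and $b_{itk}$ be real numbers, for $i\le q$, $t\le m$, $j\le d$, and $k\le g$. There exist a matrix $\chi\in\{-1,0,1\}^{q\times m}$ and integers $u_t\ge0$ with $\sum_t u_t\le g$ such that:*

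(i) *$\chi_{it}\chi_{i,t+1}\ne-1$ for all $i$ and all $t<m$;*

(ii) *column $t$ of $\chi$ has at most $d+u_t$ zeros;*

(iii) *$\big|\sum_i\chi_{it}a_{itj}\big|\le\sum_{i:\chi_{it}=0}|a_{itj}|$ for all $t$ and $j$;*

(iv) *$\big|\sum_{i,t}\chi_{it}b_{itk}\big|\le\sum_{i,t:\chi_{it}=0}|b_{itk}|$ for all $k$.*

PROOF. Choose $\varepsilon>0$ smaller than every nonzero number of the form $|\sum_i\pm a_{itj}|$.

Place $qm$ intervals of length $d$ side by side, each closed on the left and open on the right. Call them *cells* and label them $(i,t)$ in lexicographic order. Divide cell $(i,t)$ into $d$ unit intervals, called *beads*, and give the $j$th bead the color $(t,j)$. After the last cell, append one dummy bead of each of the $dm$ colors.

For each color $(t,j)$, define a function equal to $a_{itj}$ on the bead of that color in cell $(i,t)$, to $\varepsilon$ on the dummy bead of that color, and to zero elsewhere. For each $k$, define a function equal to $b_{itk}/d$ on cell $(i,t)$ and to zero on the dummy beads. The Hobby–Rice theorem gives a function $\sigma$ with at most $dm+g$ cuts.

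Every color has a cut in the interior of one of its beads. Otherwise its integral would have the form $\pm\varepsilon+\sum_i\pm a_{itj}$, which is not zero. Select one such cut for each color. The $dm$ selected cuts are distinct, so at most $g$ cuts are not selected. Let $u_t$ be the number of unselected cuts in the cells of day $t$. These cells then contain at most $d+u_t$ cuts in all.

Put $\chi_{it}=0$ if cell $(i,t)$ contains a cut. Otherwise let $\chi_{it}$ be the value of $\sigma$ on the cell. This gives (ii). Two adjacent cells without cuts have the same sign, which gives (i).

A cell with a cut contributes at most $|b_{itk}|$ in absolute value to the $k$th integral. Since that integral vanishes, (iv) holds. In the same way,

$$\Big|\sum_i\chi_{it}a_{itj}\Big|-\sum_{i:\chi_{it}=0}|a_{itj}|\le\varepsilon .$$

The left-hand side has the form $\sum_i\pm a_{itj}$. By the choice of $\varepsilon$ it is not positive, which gives (iii). □

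As an example with $d=1$ and $g=0$, consider

$$a=\begin{bmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\end{bmatrix},\qquad \chi=\begin{bmatrix}1&1&1&1\\-1&0&1&1\\0&1&0&0\end{bmatrix}.$$

If each row of $a$ receives a single sign, some column has signed sum $\pm3$. The matrix $\chi$ balances every column with one zero per column, and its second row changes sign by passing through a zero. By the lemma, one zero per column suffices for (iii) in a matrix of any size.

A *plan* is a sequence $A=(A_1,\dots,A_m)$ of vectors of $\mathbb R^d$ with $\|A_t\|_1\le1$. Fix an integer $W\ge1$. Given $\chi\in\{-1,0,1\}^m$, day $t$ is *settled* if $\chi$ is constant and nonzero on days $\max\{1,t-W+1\},\dots,t$.

DEFINITION 2. A *splice* of plans $A$ and $B$ along $\chi$ is a plan $S$ such that, on each settled day, $S_t=A_t$ if $\chi_t=1$ and $S_t=B_t$ if $\chi_t=-1$. The *free splice* is the one that is zero on all the other days. A family of plans is *$W$-spliceable* if it contains a splice of any two of its members along any $\chi$. It is *freely $W$-spliceable* if it always contains the free splice.

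A *budget* is a function $\beta(A)=\sum_t\beta_t(A_t)$ with $\beta_t\ge0$ and $\beta_t(0)=0$.

THEOREM 1. *Let $\mathcal A^1,\dots,\mathcal A^n$ be finite $W$-spliceable families, and let $A^h$ be a random member of $\mathcal A^h$. For a choice of plans $S^h\in\mathcal A^h$, write*

$$y_t=\sum_h \mathbb E A^h_t,\qquad \delta_t=\Big\|\sum_h S^h_t-y_t\Big\|_1 . \tag{2}$$

(a) *There is a choice with $\delta_t\le(4W+2)d$ for every $t$.*

(b) *Suppose that the families are freely $W$-spliceable and that $g$ budgets are given in all, each attached to one index $h$. There is a choice with $\sum_t\delta_t\le(4W+2)(dm+g)$ such that $\beta(S^h)\le\mathbb E\beta(A^h)$ for every $h$ and every budget $\beta$ attached to $h$.*

PROOF. We prove both parts together, with $g=0$ in part (a). First we describe a halving step, and then we iterate it.

Suppose that each $h$ has a list of $2M$ plans from $\mathcal A^h$, with repetitions allowed. Divide each list into pairs, and denote all the pairs by $(U^i,V^i)$, $i=1,\dots,nM$. Put $a_{it}=(U^i_t-V^i_t)/2$, so that $\|a_{it}\|_1\le1$. If the $k$th budget $\beta$ is attached to $h$, put

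$$b_{itk}=\big(\beta_t(U^i_t)-\beta_t(V^i_t)\big)/2$$

for the pairs of $h$, and $b_{itk}=0$ for the other pairs. Apply Lemma 1. Replace pair $i$ by a splice $T^i$ along row $i$ of $\chi$ that lies in the same family, using the free splice in part (b). Each list now has $M$ plans.

Let $\varepsilon_t$ be the $\ell_1$ distance between $\sum_iT^i_t$ and $\frac12\sum_i(U^i_t+V^i_t)$. The vector

$$C^i_t=\tfrac12(U^i_t+V^i_t)+\chi_{it}a_{it}$$

has norm at most one, and it equals $T^i_t$ if day $t$ is settled in row $i$. By (ii) and (iii), $\|\sum_i\chi_{it}a_{it}\|_1\le d+u_t$. By (i), a row in which day $t$ is not settled has a zero on some day $s$ with $t-W<s\le t$. For such a row, $\|T^i_t-C^i_t\|_1\le2$. Hence

$$\varepsilon_t\le d+u_t+2\sum_{s=\max\{1,t-W+1\}}^{t}(d+u_s).$$

It follows that

$$\sum_t\varepsilon_t\le(2W+1)(dm+g),\qquad\text{and}\qquad \varepsilon_t\le(2W+1)d\ \text{ if } g=0. \tag{3}$$

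Now consider the $k$th budget $\beta$, and let $i$ range over the pairs of its owner. Put $c_{it}=(\beta_t(U^i_t)+\beta_t(V^i_t))/2$, so that $c_{it}\ge|b_{itk}|$. The free splice satisfies $\beta_t(T^i_t)\le c_{it}+\chi_{it}b_{itk}$ if $\chi_{it}\ne0$, and $\beta_t(T^i_t)=0$ if $\chi_{it}=0$. By (iv),

$$\sum_i\beta(T^i)\le\sum_{\chi_{it}\ne0}c_{it}+\sum_{\chi_{it}=0}|b_{itk}|\le\sum_{i,t}c_{it}.$$

Thus the average of $\beta$ over the list does not increase.

To iterate, start with lists of length $2^N$. A plan of probability $\pi$ is listed $\lfloor2^N\pi\rfloor$ times. In part (a), fill the remaining places with any plan of the family. In part (b), fill them with the zero plan, which is the free splice along $\chi=0$. The initial average of each budget is then at most its expectation. Let $y^N_t$ be the sum over $h$ of the list averages on day $t$. Then $y^N_t\to y_t$ as $N\to\infty$.

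After $N$ halving steps, one plan $S^h$ is left for each $h$, and it satisfies the budget inequalities. The step that produces lists of length $2^j$ moves the sum of the list averages on day $t$ by $2^{-j}\varepsilon_t$. Since $\sum_{j\ge0}2^{-j}=2$, (3) gives the stated bounds with $y^N_t$ in place of $y_t$. Some choice $(S^1,\dots,S^n)$ occurs for infinitely many $N$, and this choice proves the theorem. □

When the clock times are determined by the types, Theorem 1 applies directly.

COROLLARY 1. *Suppose that $K=0$, that pairings of the same type have the same clock times, and that* (LP) *covers all the pairings. Then there are disjoint rosters that leave uncovered at most $(4w+2)\tau$ of the pairings starting on any one day.*

PROOF. Take $d=\tau$ and $W=w$. Represent a roster by the plan whose entry on day $t$ is the unit vector of the type started on that day, or zero if there is none.

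A conflict or a forbidden set involves types whose first days lie within $w$ consecutive days. If one occurred in a free splice, the last of these first days would be settled. All the types involved would then come from the same roster, which is impossible. The families are therefore freely $w$-spliceable.

For a solution that covers all the pairings, the coordinates of $y_t$ are the numbers of pairings of each type. Apply Theorem 1(a), and hand out the pairings of each type, as long as any remain, to the employees whose plans contain that type. □

## 4. Restoring the Clock Times

In general, pairings of one type are not interchangeable, because each has its own conflicts with the preceding and the following day. We therefore splice sequences of types, and afterwards decide which pairings fill them.

DEFINITION 3. A *pattern* is a nonempty set of types that cover, without overlap, an interval of at most $p$ days. A *run* of a conflict-free set of pairings is a maximal sequence of its pairings, each starting on the day after the previous one ends.

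If the set obeys the local rules, the types of each of its runs form a pattern. Put

$$\varphi=(\tau+1)^p,\qquad W=w+p,\qquad L=(4W+2)\varphi+(p+1)\varphi^2 .$$

At most $\varphi$ patterns start on any day. From now on $d=\varphi$, and the entry of a plan on day $t$ is either zero or the unit vector of a pattern starting on that day.

Let $\mathcal A^h$ be the family of plans with two properties: any two of their patterns are separated by at least one day, and the union of their patterns contains no forbidden set of $h$. The runs of a conflict-free set that obeys the local rules of $h$ define a plan in $\mathcal A^h$. Each left-hand side of (1) is a budget on these plans.

LEMMA 2. *Let $S$ be a plan. Suppose that for every $t$ with $S_t\ne0$ there is an $A\in\mathcal A^h$ such that $S_s\in\{A_s,0\}$ for all days $s$ with $t-W<s\le t$. Then $S\in\mathcal A^h$. In particular, $\mathcal A^h$ is freely $W$-spliceable.*

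PROOF. Two patterns that are not separated start within $p+1$ consecutive days. The patterns that meet a given forbidden set start within $w+p-1$ consecutive days. Any violation in $S$ therefore involves patterns starting within $W$ consecutive days. Let $t$ be the last of their first days. The same violation then occurs in the plan $A$ given for $t$, a contradiction.

A free splice satisfies the hypothesis, since it is nonzero only on settled days. □

The next lemma fills the patterns with pairings. Its proof combines binary rounding with the total unimodularity of interval matrices. Doerr and Srivastav (2003) study rounding with many colors in general, and Ghildiyal and Muralidhara (2026) use interval matrices to round two labels.

LEMMA 3. *For each $h$, let $R^h$ be a random conflict-free set that obeys the local rules of $h$, and let $A^h$ be its plan. Suppose that $\sum_h\Pr(e\in R^h)\le1$ for every $e$, and let $z$ be the expected total value. Let $S^h\in\mathcal A^h$ be any plans, and define $\delta_t$ by* (2).

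*For every $\eta>0$ there are disjoint conflict-free sets $\bar R^h$, where $\bar R^h$ uses only types occurring in $S^h$, whose total value is at least*

$$z-\eta-p\sum_t\big(\delta_t+(p+1)\varphi^2\big).$$

*If $\sum_h\Pr(e\in R^h)=1$ for every $e$, the sets can be chosen to leave uncovered at most $p\big(\max_t\delta_t+(p+1)\varphi^2\big)$ of the pairings starting on any one day.*

PROOF. Apply one increasing map to all the clock times so that they lie in $(0,1/2)$. To a pairing $e$ covering days $a,\dots,b$, associate the interval

$$I_e=[\,a-1+s_e,\ b+\rho_e).$$

Two pairings conflict if and only if their intervals meet. If $I_e$ contains a point $v\in[t,t+1)$, then $e$ covers day $t$ or day $t+1$. Hence the types of all the pairings whose intervals contain $v$ occur in at most $(p+1)\varphi$ patterns.

For a pattern $f$, let $y_f$ be the expected total number of runs with pattern $f$. Let $x_{ef}$ be the expected number of such runs that contain $e$. Define the *load* of $f$ at $v$ as $\sum_{e:v\in I_e}x_{ef}$. Since runs are conflict-free, this load is at most $y_f$.

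Round each $x_{ef}$ down to a multiple of $2^{-N}$, where $N$ is so large that the value $\sum_{e,f}\gamma_ex_{ef}$ remains at least $z-\eta$. Introduce an additional label $0$, meaning "uncovered," and put $x_{e0}=1-\sum_fx_{ef}$.

For $j=N,\dots,1$ we perform the following step, at the start of which all entries are multiples of $2^{-j}$. For each $e$, the number of labels whose entry is an odd multiple of $2^{-j}$ is even. Match these labels in pairs. For two labels $f,f'$, let $E_{ff'}$ be the set of pairings for which $f$ and $f'$ are matched.

Split $E_{ff'}$ into two parts so that, at every point, the numbers of intervals from the two parts differ by at most one. To see that this is possible, let $k_v$ be the number of these intervals that contain $v$, and consider the system

$$\lfloor k_v/2\rfloor\le\sum_{e\in E_{ff'}:\,v\in I_e}\xi_e\le\lceil k_v/2\rceil\quad\forall v,\qquad 0\le\xi\le1 .$$

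It has the solution $\xi\equiv1/2$. Its matrix is totally unimodular (Nemhauser and Wolsey 1988), so it also has an integer solution.

For the pairings in one part move $2^{-j}$ from $f$ to $f'$, and for those in the other part move $2^{-j}$ from $f'$ to $f$. If the total value decreases, reverse all the moves of this step. All entries are now nonnegative multiples of $2^{-(j-1)}$, and zero entries remain zero. At any point, a pattern is matched with at most $(p+1)\varphi$ other labels, including $0$. Its load thus grows by at most $2^{-j}(p+1)\varphi$.

At the end, each pairing has a single label, and the pairings with a nonzero label have value at least $z-\eta$. Those with label $f$ have their types in $f$, and their load is everywhere at most $y_f+(p+1)\varphi$. Being intervals, they can be partitioned into at most that many conflict-free sets, which we call the *chains* of $f$. A chain covers at most $p$ days, so its value is at most $p$.

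Let $n_f$ be the number of plans $S^h$ that contain $f$. Give one chain of $f$ to each of these employees, as long as chains remain. The patterns of one plan are separated, so each resulting set $\bar R^h$ is conflict-free. Among the patterns starting on day $t$, the number of chains left over is at most

$$\sum_f\big(|y_f-n_f|+(p+1)\varphi\big)\le\delta_t+(p+1)\varphi^2 .$$

This proves the first assertion.

For the second, run the construction with all values equal to one and $\eta<1$. Every pairing then receives a nonzero label. An uncovered pairing starting on day $t$ belongs to a leftover chain whose pattern starts on one of the days $t-p+1,\dots,t$. Each chain contains at most one such pairing, and the bound follows. □

THEOREM 2. *For every instance of the model of §2, whatever $n$, $m$, and the number of pairings, the following hold.*

(a) *$z_{\rm LP}-z_{\rm IP}\le(K+1)\,pL\,m$.*

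(b) *If $K=0$ and* (LP) *covers all the pairings, there are disjoint rosters that leave uncovered at most $pL$ of the pairings starting on any one day. With $WpL$ extra employees, all the pairings can be covered.*

PROOF. (a) Take optimal random rosters $R^h$, and let $y$ be given by their plans as in (2). Consider all choices of probability distributions on the rosters of the $n$ employees that give this same $y$. They form a polytope defined by nonnegativity and at most $n+\varphi m$ equations. At a vertex, at most $\varphi m$ employees have a distribution that is not concentrated on one roster.

Apply Theorem 1(b) to these employees and their distributions at the vertex, with their $g\le K\varphi m$ resource constraints as budgets. Let every other employee keep the plan of his or her single roster. We obtain plans $S^h\in\mathcal A^h$ that satisfy all the resource constraints, with

$$\sum_t\delta_t\le(4W+2)(K+1)\varphi m .$$

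Now apply Lemma 3 to the original $R^h$ and these plans. The set $\bar R^h$ uses only types of $S^h$, each at most once, so it is a roster for $h$. The total value is at least $z_{\rm LP}-\eta-(K+1)pLm$. Since $\eta$ is arbitrary, (a) follows.

(b) Take random rosters that cover all the pairings. Theorem 1(a) gives plans with $\delta_t\le(4W+2)\varphi$ for every $t$, and Lemma 3 gives the first assertion.

Divide the extra employees into $W$ groups of size $pL$. Give the uncovered pairings starting on day $t$ to distinct members of group $t \bmod W$. The pairings of one extra employee start at least $W$ days apart, so they neither conflict nor contain a forbidden set. □

Part (b) is a sufficient condition for a gap of exactly zero. Suppose that $K=0$, that the staff includes $WpL$ employees who may perform any single pairing, and that (LP) covers all the pairings without them. Then $z_{\rm IP}=z_{\rm LP}$.

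The proof also shows how little is lost if the resource constraints are not convexified. Let $z'_{\rm LP}$ be the bound obtained when the convex hull is taken only over the conflicts and the local rules, while (1) is kept as linear rows, as in ACR.

COROLLARY 2. *For every instance of the model of §2, $z'_{\rm LP}-z_{\rm IP}\le pLm+p(4W+2)Kn$.*

PROOF. A solution of this relaxation gives random sets that obey the local rules and satisfy (1) in expectation. Apply Theorem 1(b) to all the employees, with $g=Kn$, and then apply Lemma 3. □

## 5. A Polynomial Rounding Procedure

The Hobby–Rice theorem does not provide an efficient way to find the cuts. We replace it by repeated linear programming, at the price of a logarithmic factor. Alon and Graur (2021) obtain a similar tradeoff for the total number of cuts in a necklace. Here the cuts must also be spread over the days.

THEOREM 3. *Let $p$, $w$, and $\tau$ be fixed, let $K=0$, and put $\Lambda=1+\log\min\{n,m\}$. Disjoint rosters of total value $z_{\rm LP}-O(\Lambda m)$ can be found in polynomial time. If* (LP) *covers all the pairings, a complete assignment with $O(\Lambda)$ extra employees can be found in polynomial time.*

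PROOF. The rosters of an employee correspond to the source–sink paths of an acyclic graph of polynomial size. A node of this graph records the day, the last pairing performed, and the types started in the last $w-1$ days. Thus (LP) is a multicommodity flow problem of polynomial size. Path decomposition gives random rosters with polynomial support. Let $y$ be as in (2).

A *piece* consists of an employee, an interval of days, and a distribution on the plans in that employee's support. It is *fractional* if the distribution is not concentrated on one plan. The pieces of each employee partition the horizon. We maintain the following equations: on each day $t$, the expected entries of the pieces containing $t$ sum to $y_t$. Cutting a piece in two, with both parts inheriting its distribution, preserves these equations.

Initially, cut the horizon of employee $h$ after each day $t\equiv h\pmod n$. There is one cut at each boundary between days, and all pieces have length at most $\ell=\min\{n,m\}$. We then alternate two operations.

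*Reduction.* Keep the nonfractional pieces fixed, and move the distributions of the others to a vertex of the polytope defined by the equations. Afterwards, any interval $J$ of days contains at most $\varphi|J|$ fractional pieces. Indeed, each fractional piece admits a perturbation in two opposite directions, and the pieces contained in $J$ appear in only $\varphi|J|$ of the equations. With more such pieces, a nonzero combination of their perturbations would preserve all the equations.

*Subdivision.* Suppose that all fractional pieces have length at most $\ell\ge2$, and put $\ell'=\lfloor3\ell/4\rfloor$. A fractional piece longer than $\ell'$ can be cut into two parts of length at most $\ell'$ at no fewer than $2\ell'-\ell+1\ge\ell/4$ boundaries. By the preceding reduction, each boundary is interior to at most $2\varphi\ell$ fractional pieces. Spreading each piece uniformly over its admissible boundaries therefore puts weight at most $8\varphi$ on any boundary. By the integrality of bipartite flows, we can choose one boundary per piece so that none is chosen more than $8\varphi$ times. Make these cuts and replace $\ell$ by $\ell'$.

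After $r\le\log_{4/3}\min\{n,m\}$ subdivisions we have $\ell=1$. A last reduction leaves at most $\varphi$ fractional pieces on each day.

If the days $\max\{1,t-W+1\},\dots,t$ lie in one nonfractional piece of $h$, let $S^h_t$ be the entry on day $t$ of the plan of that piece. Otherwise put $S^h_t=0$. By Lemma 2, $S^h\in\mathcal A^h$. Only employees in the second case contribute to $\delta_t$, and each contributes at most one. Hence

$$\delta_t\le(W-1)(1+8\varphi r)+\varphi=O(\Lambda).$$

The construction in Lemma 3, with $\eta=1/2$, takes polynomial time. The conclusions follow as in Theorem 2. □

## 6. Limits of the Bounds

In the following examples $p\ge4$, and the clock times cause no conflicts. The conclusions hold for both objectives of ACR. First, the order of Theorem 2(a) is optimal, and the bound on the number of types is needed.

PROPOSITION 1. *For every odd $q$ there are instances with $n=4q$, $\tau=3$, $K=0$, and $z_{\rm LP}-z_{\rm IP}\ge\lfloor m/5\rfloor$. If $\tau=3n/4$ is allowed, the gap can be at least $(n/4)\lfloor m/5\rfloor$.*

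PROOF. Take four groups of $q$ employees. In each block of five days, the last day is free and the first four days carry the following pairings:

- $q$ four-day pairings open to groups 1 and 2;
- $q$ four-day pairings open to groups 3 and 4;
- for each $(i,j)\in\{1,2\}\times\{3,4\}$, on a day of its own, $q$ one-day pairings open to groups $i$ and $j$.

Let each employee take a long pairing with probability $1/2$, and otherwise one pairing of each of the two short types open to him or her. With copies chosen uniformly, this covers all the pairings.

Suppose that an integer solution covers all the long pairings of a block. Then some group $i\in\{1,2\}$ and some group $j\in\{3,4\}$ each have at least $(q+1)/2$ members on them. At most $q-1$ employees remain for the $q$ pairings of type $(i,j)$. Thus at least one pairing is lost in each block.

For the second assertion, take $n/4$ copies of the instance with $q=1$, with the pairings of each copy open only to its own employees. □

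Next, the condition $K=0$ cannot be dropped from Theorem 2(b), and the locality of the rules cannot be dropped from Theorem 2(a).

PROPOSITION 2. *Let $n\ge2$ be a power of two, and let $\tau=2$.*

(a) *There is an instance with $K=2$ and $w=p+1$ in which* (LP) *covers all the pairings, but at least $\sqrt n/5$ extra employees are needed to cover them.*

(b) *If $w$ is unrestricted, there is an instance with $K=0$ and $z_{\rm LP}-z_{\rm IP}\ge m\sqrt{n/48}$.*

PROOF. Let $H$ be a $\pm1$ matrix with $m/2$ rows and $n$ columns. On the $t$th odd day there are two types $\theta_t^{+1}$ and $\theta_t^{-1}$, each with $n/2$ one-day pairings. For $\sigma=\pm1$, *line $\sigma$* of employee $h$ consists of the types $\theta_t^{\sigma H_{th}}$. If both lines are allowed, choosing each with probability $1/2$ covers all the pairings.

(a) Let $H$ be a Hadamard matrix of order $n$. Employee $h$ has a resource for each $\sigma=\pm1$, with limit $n$. The first type of line $\sigma$ consumes $n$ units of it, each later type of line $-\sigma$ consumes one unit, and the other types consume none. Both lines are allowed, and an employee who works on the first day is confined to one line.

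Suppose that $k<n$ extra employees suffice. At least $n-k$ of the original employees work on the first day. Let $\sigma_h$ be the line of such an employee, and put $\sigma_h=0$ for the others. Since $\|H\sigma\|_2^2=n\|\sigma\|_2^2$, some $t$ has $|(H\sigma)_t|\ge\sqrt{n-k}$. One of the two types of that day is open to at most $(n-\sqrt{n-k})/2$ confined employees. There are at most $2k$ other employees, so $4k\ge\sqrt{n-k}$. This implies $k\ge\sqrt n/5$.

(b) Let the rows of $H$ be all the $2^n$ sign vectors, and forbid every pair of types from different lines of $h$. Each roster then lies in one line $\sigma_h$, and at least $|(H\sigma)_t|/2$ pairings are uncovered on the $t$th odd day. For a uniformly random $t$, the variable $(H\sigma)_t$ has second moment $n$ and fourth moment at most $3n^2$. By Hölder's inequality its mean absolute value is at least $\sqrt{n/3}$. Summing over the $m/2$ odd days gives the bound. □

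Finally, the local rules do have to be convexified. Take an even number $n$ of identical employees, and $n/2$ one-day pairings on each Monday, Wednesday, and Friday. Each pairing has two units of flight time, and the weekly limit is three. Only $n$ pairings per week can be covered. The continuous relaxation of ACR covers all $3n/2$ of them, by setting $x^h_e=1/n$. No two pairings lie on consecutive days, so none of the cover inequalities of Cappanera and Gallo (2004) applies. That relaxation can therefore have a gap of order $nm$ on instances for which the gap of (LP) is $O(m)$.

## 7. Conclusions

For fixed $p$, $w$, $\tau$, and $K$, the gap of the column generation bound is at most the workload of a constant number of employees. This holds however many employees there are, however much they differ, and however long the horizon is. When all the rules are local, a constant number of extra employees turns a fractional cover into an integer one.

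These are worst-case statements about the order of the gap. The constants are too large to predict the results on a one-month instance with fifty employees, and with arbitrary clock times they are exponential in $p$. Reducing them is one open problem. Another is to remove the logarithmic factor from Theorem 3.

Theorem 1 itself makes no reference to crews. It gives a Shapley–Folkman estimate that is independent of the horizon for any scheduling problem whose units have spliceable plans and are linked by boundedly many constraints per period.
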